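# Sharp lower bounds on the misspecification of interval-valued GARCH models for range-measured returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Int-GARCH model of Sun, Lian, Lu, Loveland and Blackhurst describes the interval of all returns between two consecutive trading days. We show that no price process follows this model, and we determine how much of the discrepancy a better volatility recursion can remove. Let the innovation density $f$ be continuous and positive on $(0,\infty)$, with $xf(x)$ bounded. Over all prices with stationary return intervals and all predictable scales, the infimum of the daily Kullback–Leibler divergence for the radius is an explicit constant $I(f)>0$. It exceeds $0.213$ for gamma innovations of shape at most $2$. Under stationarity and finite variance, a distribution-free bound covers the linear recursion of every order. If the recursion omits the centers, and the first autoregressive coefficient of the stationary daily range is nonnegative and at least the second, the mean squared forecast error is at least $21/16$ times the optimum. This factor is sharp.

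## 1 Introduction

Daily highs and lows are recorded for almost every traded asset, and they say more about volatility than closing prices do (Feller 1951, Parkinson 1980). Most dynamic models use them through the daily range (Chou 2005, Engle and Gallo 2006). Sun et al. (2019) instead extend the GARCH model of Bollerslev (1986) to intervals. Write the log price range of day $t$ as $[C_t-R_t,\,C_t+R_t]$. Their observation is the interval spanned by all differences between a log price of day $t$ and one of day $t-1$:
$$r_t=[\lambda_t-\delta_t,\ \lambda_t+\delta_t],\qquad \lambda_t=C_t-C_{t-1},\qquad \delta_t=R_t+R_{t-1}.\tag{1}$$
They model $r_t$ as a predictable scale $h_t$ times an i.i.d. random interval with a gamma radius, and develop likelihood inference assuming that the model is correct.

The identity for $\delta_t$ appears in Sun, Loveland and Blackhurst (2015, equations (4) and (16)), where it serves to interpret the model. Since $R_t\ge0$, it is also a constraint. For example, it forces $\delta_t\le\delta_{t-1}+\delta_{t+1}$, which the gamma model violates with positive probability. So the model cannot be exactly right. We ask whether the defect can be made small by raising the order, replacing the recursion, or changing the innovation law.

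The closest earlier results that we know concern a constant scale. Then $R_t=-R_{t-1}+h\eta_t$ is an autoregression that has to stay positive. The probability of such events is studied by Aurzada, Mukherjee and Zeitouni (2021) and Alsmeyer et al. (2021). The former find the decay rate $\log2$ for exponential innovations. Here the scale may react to the entire past, and we find the optimal rate over all such reactions. For exponential innovations it is about $0.400$. The factor $1+z$ implicit in (1) is also a moving-average unit root, whose qualitative effects are familiar from overdifferencing (Plosser and Schwert 1977). Our tools are classical: exponential tilting, Foster's criterion, random recurrences (Vervaat 1979) and martingale projections (Gordin 1969).

The results are of three kinds.

1. *Arbitrary scales.* For regular innovation densities we find the least divergence from stationary return intervals of prices, and a matching finite-sample bound. Under a logarithmic moment, we also characterize the densities that allow an exact stationary fit.
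2. *Linear recursions of every order.* Under stationarity and finite variance we prove a distribution-free bound. Under further conditions, including the absence of center terms, we obtain the factor $21/16$. Both bounds have optimal constants.
3. *Fitted models.* Without center terms, and for decreasing range autocovariances, the population least squares fit of order $(1,1,1)$ has no GARCH term. For Brownian prices, the population likelihood fit of every order has a volatility error bounded away from zero.

Section 2 fixes the setting. Sections 3, 4 and 5 treat the three topics in turn. Section 6 applies the bounds to the published estimates, and Section 7 concludes. All proofs and lemmas are in the Appendix.

## 2 Preliminaries of return intervals

**Definition 1.** A sequence of intervals is *realizable* if its radii satisfy $\delta_t=R_t+R_{t-1}$ for some numbers $R_t\ge0$.

The return intervals of any price path are realizable.

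The process $\{r_t\}$ is adapted to a filtration $\{\mathcal F_t\}$, which may be its own or any larger one. *Stationary* means that the processes involved and the filtration are jointly strictly stationary, with $t\in\mathbb Z$. If $\{r_t\}$ is stationary and almost surely realizable, then $\{R_t\}$ can be chosen stationary and adapted (Lemma 1). Theorems 2–4 use such a choice. We write $\|\cdot\|$ for the $L^2$ norm and $L$ for the lag operator.

The Int-GARCH$(p,q,w)$ model is
$$\lambda_t=h_t\epsilon_t,\qquad \delta_t=h_t\eta_t,\qquad
h_t=\mu+\sum_{i=1}^p\alpha_i|\lambda_{t-i}|+\sum_{i=1}^q\beta_i\delta_{t-i}+\sum_{i=1}^w\gamma_ih_{t-i},\tag{2}$$
with $p,q\ge1$ and $w\ge0$. The innovations $\epsilon_t\sim N(0,1)$ and $\eta_t\sim\Gamma(k,1)$ are independent of each other and of the past. For general innovation laws, put $k=E\eta_t$ and $\kappa=E|\epsilon_t|$, both assumed positive.

The recursion is *admissible* if $\mu>0$, its other coefficients are nonnegative, and
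$$\kappa\sum\alpha_i+k\sum\beta_i+\sum\gamma_i<1.$$
This is the mean stationarity condition of Sun et al. (2019, Theorem 1).

## 3 General scale models

### 3.1 Model specification

A *scale model* with innovation density $f$ assigns to $\delta_t$, given $\mathcal F_{t-1}$, the density
$$f_t(x)=h_t^{-1}f(x/h_t),$$
where $h_t>0$ is any $\mathcal F_{t-1}$-measurable variable. This covers (2) at every order, as well as nonlinear recursions and recursions with covariates.

Call $f$ *regular* if it is continuous and positive on $(0,\infty)$ and $K=\sup_x xf(x)<\infty$. Gamma, Weibull, lognormal and Burr densities are regular. For $0<s<1$ and $a>0$, define
$$F(s,a)=\int_a^\infty\Big(\frac xa-1\Big)^{-s}f(x)\,dx,\qquad m(s)=\sup_{a>0}F(s,a),\qquad I(f)=-\log\inf_{0<s<1}m(s).\tag{3}$$
For regular $f$, both extrema are attained and $0<I(f)<\infty$ (Lemma 3).

### 3.2 The exact rate

Let $S_{n,M}$ be the event that $r_1,\dots,r_n$ is realizable by positive numbers $R_0,\dots,R_n$ with $\max R_t\le M\min R_t$. The first theorem needs no stationarity.

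**Theorem 1.** *Let $f$ be regular and $0<s<1$.*

*(i) Take any price path with positive daily ranges and any positive scales. Then*
$$g_t(x)=\frac{(x/R_{t-1}-1)^{-s}}{F(s,R_{t-1}/h_t)}\,f_t(x)\,\mathbf 1\{x>R_{t-1}\}\tag{4}$$
*is a probability density that depends only on $R_{t-1}$ and $h_t$, and*
$$\sum_{t=1}^n\log\frac{g_t(\delta_t)}{f_t(\delta_t)}\ \ge\ -n\log m(s)-s\log\frac{R_n}{R_0}.$$

*(ii) Under every scale model with density $f$, for all $n\ge1$ and $M\ge1$,*
$$P(S_{n,M})\le\frac{M^2+1}{2(1-s)}\,m(s)^{n-1}.$$

For stationary $\{r_t\}$ and $\{h_t\}$, let $Q_t$ be the true law of $\delta_t$ given $\mathcal F_{t-1}$. The model's expected daily loss in logarithmic score is
$$D=E\,\mathrm{KL}(Q_t\,\|\,f_t).$$
The divergence for the whole interval is at least $D$.

**Theorem 2.** *Let $f$ be regular and $\nu>0$.*

*(i) For every stationary realizable $\{r_t\}$ and every jointly stationary predictable scale, $D\ge I(f)$.*

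*(ii) There are a continuous local martingale log price with stationary ergodic return intervals, and a scale that is a function of the past radii, for which $D<I(f)+\nu$.*

*(iii) Some scale model with density $f$ satisfies*
$$\liminf_{n\to\infty}n^{-1}\log P(S_{n,e^{\nu n}})\ge-I(f)-\nu.$$

Thus $I(f)$ is exactly the part of the error that no modeling of volatility can remove. Sharpness refers to the class of all scales. We do not claim that a recursion of the form (2) approaches the bound.

**Corollary 1.** *For $\Gamma(k,1)$ innovations, $m(s)=m_k(s)$ is nondecreasing in $k$, and*
$$m_1(s)=\Gamma(1-s)s^se^{-s},\qquad m_2(s)=\Gamma(1-s)(1+\sqrt s)(s+\sqrt s)^se^{-s-\sqrt s}.$$
*For every $k\le2$ we have $m_k(1/4)<e^{-0.213}$. Hence $I(f)>0.213$ and*
$$P(S_{n,M})\le\tfrac23(M^2+1)e^{-0.213(n-1)}.$$

Numerically, $I(f)\approx0.400$ for $k=1$ and $I(f)\approx0.215$ for $k=2$.

### 3.3 Innovation laws that allow an exact fit

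**Theorem 3.** *Let $\eta>0$ have any density $f$, with $E\log^+\eta<\infty$, and put $a_0=\operatorname{ess\,inf}\eta$. A stationary realizable process that follows a scale model with density $f$ exists if and only if*
$$a_0>0\qquad\text{and}\qquad E\log(\eta/a_0-1)<0.$$
*In that case, for any $\mu>0$, the scale can be chosen to satisfy $h_t=\mu+a_0^{-1}\delta_{t-1}-h_{t-1}$.*

This is the recursion (2) with the inadmissible value $\gamma_1=-1$. The next section shows that, under finite variance, admissible recursions fail for these laws too.

## 4 Linear recursions of arbitrary order

### 4.1 A distribution-free bound

Put $\hat\delta_t=kh_t$ and $\tilde\lambda_t=k|\lambda_t|/\kappa$. Whatever its innovation laws, model (2) asserts that $\delta_t$ and $\tilde\lambda_t$ both have conditional mean $\hat\delta_t$. An admissible recursion has the stationary solution
$$\hat\delta_t=c+A(L)\tilde\lambda_t+B(L)\delta_t,\qquad
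A(z)=\frac{\kappa\sum\alpha_iz^i}{1-\sum\gamma_iz^i},\qquad B(z)=\frac{k\sum\beta_iz^i}{1-\sum\gamma_iz^i}.\tag{5}$$
Both power series have nonnegative coefficients and no constant term, and $A(1)+B(1)<1$.

We measure the failure of the two assertions by
$$e_\delta=\|E(\delta_t|\mathcal F_{t-1})-\hat\delta_t\|,\qquad e_\lambda=\|E(\tilde\lambda_t|\mathcal F_{t-1})-\hat\delta_t\|.$$
Let $u_t=\delta_t-E(\delta_t|\mathcal F_{t-1})$ and $v_t=\tilde\lambda_t-E(\tilde\lambda_t|\mathcal F_{t-1})$ be the true innovations. Set
$$\tau=\min_{|\theta|\le A(1)}\|(1-\theta)u_t+\theta v_t\|.$$

**Theorem 4.** *Let $\{r_t\}$ be stationary and realizable, with finite variance. Every admissible recursion satisfies*
$$4\,\mathrm{sd}(R_t)\,\big\{(1+A(1))\,e_\delta+A(1)\,e_\lambda\big\}\ \ge\ \tau^2.\tag{6}$$
*If all $\alpha_i=0$, this reads $4\,\mathrm{sd}(R_t)\,e_\delta\ge\|u_t\|^2$, and the constant $4$ cannot be decreased.*

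**Corollary 2.** *In (2), let $\epsilon_t$ and $\eta_t$ be independent with arbitrary laws, and let $\eta_t$ be nondegenerate. No stationary solution with finite variance and an admissible recursion is almost surely realizable.*

### 4.2 Forecast error

Suppose that all $\alpha_i=0$, and write $B(z)=\sum b_jz^j$. The forecast of the next half-range implied by the model is
$$\hat\delta_t-R_{t-1}=c-(1-b_1)R_{t-1}+(b_1+b_2)R_{t-2}+\cdots.$$
The most recent range always receives a negative weight. This is costly when volatility clusters.

Let $\{R_t\}$ be weakly stationary, with Wold coefficients $1,\psi_1,\psi_2,\dots$ and linear prediction error variance $\varsigma^2>0$. Its first two autoregressive coefficients are $\phi_1=\psi_1$ and $\phi_2=\psi_2-\psi_1^2$. The best linear forecast of $\delta_t$ from past ranges has mean squared error $\varsigma^2$.

**Theorem 5.** *Assume $\phi_1\ge\max(\phi_2,0)$. Every admissible recursion, of any order, with all $\alpha_i=0$ satisfies*
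$$E(\delta_t-\hat\delta_t)^2\ \ge\ \tfrac{21}{16}\,\varsigma^2.$$
*Under these assumptions the constant is best possible.*

The condition on $\phi_1,\phi_2$ holds for weakly stationary ranges that follow the CARR(1,1) model of Chou (2005) or the HAR model of Corsi (2009), with nonnegative coefficients.

## 5 Parameter estimation

Since the model is misspecified, we examine the parameters that optimize the population versions of the two published criteria. Throughout, $k>0$ is fixed.

### 5.1 Least squares

The criterion of Sun, Loveland and Blackhurst (2015) has expectation $E\lambda_t^2+E(\delta_t-\hat\delta_t)^2$.

**Theorem 6.** *Let $\{R_t\}$ be weakly stationary with autocovariances $c_0>c_1\ge c_2\ge\cdots$. Among admissible recursions of order $(1,1,1)$ with $\alpha_1=0$, the error $E(\delta_t-\hat\delta_t)^2$ has a unique minimizer. It satisfies*
$$\gamma_1=0,\qquad k\beta_1=\mathrm{Corr}(\delta_t,\delta_{t-1})\in[\tfrac12,1).$$

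However persistent the volatility is, this fit uses only the last two days. It therefore lacks the consistent filtering property of GARCH found by Nelson (1992).

**Corollary 3.** *Let the log price be $\int\sigma\,dW$, with $W$ a Brownian motion and $\sigma$ constant within days. Let $\{\sigma_t\}$ be a stationary Markov chain on $\{1,2\}$, independent of $W$, that switches with probability $\nu\in(0,1/2)$. As a forecast of $\sigma_t^2$, every function of the $h_t$ selected in Theorem 6 has mean squared error at least a positive absolute constant. A stationary GARCH(1,1) forecast from closing returns attains $O(\sqrt\nu)$.*

### 5.2 Maximum likelihood

Sun et al. (2019) forecast the daily variance by $\hat\sigma_t^2=(1+k/3)h_t^2$. Up to a constant, their expected log-likelihood is
$$\mathcal L(h)=E\Big\{-(k+1)\log h_t-\frac{\lambda_t^2}{2h_t^2}-\frac{\delta_t}{h_t}\Big\}.$$

**Theorem 7.** *Let the log price be a standard Brownian motion. There is a constant $c(k)>0$, independent of the order, such that every maximizer of $\mathcal L$ among admissible recursions of order $(p,q,w)$ satisfies $E(\hat\sigma_t^2-1)^2\ge c(k)$.*

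Center terms are allowed here. For the same prices, the expected Gaussian GARCH likelihood is maximized by the exact forecast $1$.

## 6 Empirical implications

Sun et al. (2019, Table 2) fit fourteen series of 1511 trading days, and all their estimates of $k$ lie between $1.44$ and $1.88$. We have not reanalyzed the data, but Corollary 1 does not require this. Suppose only that the largest daily range in a series is at most $1000$ times the smallest. Then the fitted model gives probability below $10^{-133}$ to the set of all samples that such prices can produce. Moreover, the forecast (4) with $s=1/4$ improves the log-likelihood by more than $319$, with no additional fitted parameter.

Eleven of the fourteen fits have $\gamma_1=0$, and all have $k\beta_1$ between $0.58$ and $0.99$. Those authors infer that an Int-ARCH model is probably sufficient. Theorem 6 shows that the overlap in (1) can produce this pattern at any degree of persistence. The agreement is only suggestive, because the table reports likelihood fits that allow center terms.

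## 7 Conclusion

For regular innovations and stationary return intervals, the least possible daily loss of a scale model is $I(f)>0$. Other innovation laws do not rescue the admissible linear recursion under finite variance. In particular, inference that assumes (2) to be correct does not apply to the intervals (1).

The cause is that part of $\delta_t$, namely $R_{t-1}$, is already known when the forecast is made. The specification $\delta_t=R_{t-1}+h_t\eta_t$ removes the obstruction, and amounts to modeling the daily range as in Chou (2005). Our bounds do not concern intervals built from a single day, or specifications that restrict only conditional variances.

## 8 Appendix

### 8.1 Proof of Theorem 1

(i) The substitution $x=h_ty$ shows that $g_t$ integrates to one. Since $\delta_t/R_{t-1}-1=R_t/R_{t-1}$,
$$g_t(\delta_t)/f_t(\delta_t)\ge(R_t/R_{t-1})^{-s}/m(s).$$
The product telescopes.

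(ii) For $x>0$, put $X_1(x)=x$ and $X_t(x)=\delta_t-X_{t-1}(x)$. Let $Z_t(x)=X_t(x)^{-s}$ if $X_1(x),\dots,X_t(x)$ are all positive, and $Z_t(x)=0$ otherwise. When $Z_{t-1}(x)>0$,
$$E\{Z_t(x)|\mathcal F_{t-1}\}=Z_{t-1}(x)\,F\big(s,X_{t-1}(x)/h_t\big)\le m(s)Z_{t-1}(x).$$
Hence $E\{Z_n(x)|\mathcal F_1\}\le m(s)^{n-1}x^{-s}$.

Set $b=\delta_1/(2M)$ and $T=(M^2+1)b$, which are $\mathcal F_1$-measurable. On $S_{n,M}$, the number $\delta_1/2$ lies between $\min R_t$ and $\max R_t$, so $b\le R_t\le M^2b$ for all $t$. If $|x-R_1|<b$, then $X_t(x)=R_t\pm(x-R_1)\in(0,T)$ for all $t$. Therefore
$$2bT^{-s}\,\mathbf 1_{S_{n,M}}\le\int_0^TZ_n(x)\,dx.$$
Given $\mathcal F_1$, the right side has expectation at most $m(s)^{n-1}T^{1-s}/(1-s)$. The claim follows. ∎

### 8.2 Proof of Theorem 2

(i) We may assume $D<\infty$. Then $Q_t$ has a density almost surely, so the nonnegative variable $R_t=\delta_t-R_{t-1}$ is almost surely positive. For $\varphi$ nonnegative or $Q_t$-integrable, Gibbs' inequality gives
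$$\int\varphi\,dQ_t\le\mathrm{KL}(Q_t\|f_t)+\log\int_{R_{t-1}}^\infty e^{\varphi(x)}f_t(x)\,dx.$$
Regard $\xi_t=\log(R_t/R_{t-1})$ as a function of $\delta_t$. The choice $\varphi=s\xi_t^-$ gives $sE\xi_t^-\le D+\log(1+m(s))<\infty$. By Lemma 2, $\xi_t$ is integrable with mean zero. The choice $\varphi=-s\xi_t$ now gives $0\le D+\log m(s)$ for every $s\in(0,1)$.

(ii) *Two tilted laws.* Let $\Lambda=\log m$, and let $s^*$ be its unique minimizer (Lemma 3). Take $s_-<s^*<s_+$ in $(0,1)$, and $a_\pm$ with $F(s_\pm,a_\pm)=m(s_\pm)$. Let $Y_\pm$ have density
$$y^{-s_\pm}a_\pm f\big(a_\pm(1+y)\big)/m(s_\pm),\qquad y>0.$$
Then $\log Y_\pm$ has a positive continuous density on $\mathbb R$. Its tails are exponentially bounded, because $af(a(1+y))\le K/(1+y)$.

Put $d_\pm=-E\log Y_\pm$, which equals $\partial_s\log F(s_\pm,a_\pm)$. By convexity,
$$\Lambda(s)\ge\log F(s,a_\pm)\ge\Lambda(s_\pm)+d_\pm(s-s_\pm).$$
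So $d_\pm$ is a subgradient of $\Lambda$ at $s_\pm$. It follows that $d_-<0<d_+$, and that $d_\pm$ stay bounded as $s_\pm\to s^*$.

*The ranges.* Define a Markov chain by $R_t=R_{t-1}Y_t$. Here $Y_t$ is a fresh copy of $Y_+$ if $R_{t-1}\ge1$, and of $Y_-$ otherwise. The transition density of $X_t=\log R_t$ is bounded below by a positive constant on compact sets. Thus the chain is irreducible and compact sets are small. Also,
$$E\big(|X_t|-|x|\ \big|\ X_{t-1}=x\big)\to-|d_\pm|\qquad(x\to\pm\infty),$$
and this drift is bounded in $x$.

Foster's criterion states that an irreducible chain is positive Harris recurrent if a nonnegative function has drift at most a negative constant outside a small set, on which the function and its drift are bounded (Meyn and Tweedie 2009, Theorem 11.3.4). So the chain has a stationary version. Because its transition density is positive, the invariant density is positive, and both the chain and its two-step chain are ergodic.

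*The divergence.* Let $\pi_\pm$ be the stationary probabilities of the two regimes. Lemma 2 gives $\pi_+d_++\pi_-d_-=0$. Set $h_t=R_{t-1}/a_\pm$ according to the regime. Then $Q_t$ has the density (4) with $s=s_\pm$, so
$$D=\sum_\pm\pi_\pm\{s_\pm d_\pm-\Lambda(s_\pm)\}=\sum_\pm\pi_\pm\{(s_\pm-s^*)d_\pm-\Lambda(s_\pm)\}.$$
This tends to $I(f)$ as $s_\pm\to s^*$.

*The information set.* Any solution of $x_j+x_{j-1}=\delta_j$, $j\le t$, has the form $x_j=R_j+(-1)^jc$. By ergodicity, the infimum of $R_j$ is zero along both the even and the odd $j\le t$. So $c=0$ gives the only nonnegative solution, and $R_t$ is a function of the radii up to time $t$.

*The prices.* On each day $t$, take a new independent Brownian motion, stopped when its range reaches $2R_t$. Run it on the clock $u/(1-u)$, $0\le u<1$, and concatenate the days. Given the ranges, the result is a continuous martingale that is bounded on bounded time intervals. It is therefore a continuous local martingale. Its half-ranges are the $R_t$, and its return intervals are stationary and ergodic. The Brownian motions are independent of the chain, so $Q_t$ is unchanged.

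(iii) Let $Q$ be the law of a chain from (ii) with $D<I(f)+\nu$. Let $P$ be the scale model in which $R_0$ is $\mathcal F_0$-measurable with the same law, $R_t=\delta_t-R_{t-1}$, and $h_t=R_{t-1}/a_\pm$ while the half-ranges remain positive. Put $h_t=1$ afterwards.

Under $Q$, the ergodic theorem gives $n^{-1}\log(dQ/dP)|_{\mathcal F_n}\to D$. It also gives $X_n/n\to0$ almost surely, and hence $\max_{t\le n}|X_t|/n\to0$. So the event
$$S_{n,e^{\nu n}}\cap\big\{(dQ/dP)|_{\mathcal F_n}\le e^{n(I(f)+\nu)}\big\}$$
has $Q$-probability tending to one. Its $P$-probability is at least $(1-o(1))e^{-n(I(f)+\nu)}$. ∎

### 8.3 Proof of Theorem 3

Suppose that such a process exists. As in Section 8.2, $R_t>0$ almost surely. The variable $\eta_t=\delta_t/h_t$ is independent of $\mathcal F_{t-1}$ and exceeds $R_{t-1}/h_t$ almost surely. Hence $0<R_{t-1}/h_t\le a_0$, and
$$\log(R_t/R_{t-1})\ge\zeta_t:=\log(\eta_t/a_0-1).$$
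If $E\zeta_t\ge0$, Lemma 2 shows that the left side has mean zero, so equality holds almost surely. Then adding the independent variable $\zeta_t$ leaves the law of $\log R_{t-1}$ unchanged. The characteristic function of $\zeta_t$ must equal one near the origin, so $\zeta_t=0$. This is impossible, since $\eta_t$ has a density.

Conversely, under the stated conditions the series
$$R_t=\frac\mu2\sum_{j\ge0}\eta_{t-j}\prod_{i=0}^{j-1}(\eta_{t-i}/a_0-1)$$
converges almost surely, by the strong law and $E\log^+\eta<\infty$. It is positive and stationary. With $h_t=\mu/2+R_{t-1}/a_0$, we have $R_t+R_{t-1}=h_t\eta_t$ and $h_t+h_{t-1}=\mu+\delta_{t-1}/a_0$. ∎

### 8.4 Proof of Theorem 4

Let $\Pi X=E(X|\mathcal F_0)-E(X|\mathcal F_{-1})$. For a stationary, adapted, square integrable process, define
$$X^*(z)=\sum_{j\ge0}z^j\,\Pi X_j,\qquad |z|<1.$$
Constants are mapped to zero. Since $\Pi X_j=0$ for $j<0$, the lag operator becomes multiplication by $z$.

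By stationarity, $\|\Pi X_j\|=\|E(X_0|\mathcal F_{-j})-E(X_0|\mathcal F_{-j-1})\|$, and these differences are orthogonal. For $0<x<1$ and $y=\sqrt{1-x^2}$, the Cauchy–Schwarz inequality gives
$$\|X^*(-x)\|\le\frac{\mathrm{sd}(X_0)}y,\qquad \|X^*(-x)-\Pi X_0\|\le\frac{\|E(X_0|\mathcal F_{-1})\|}y.\tag{7}$$

Put $U_t=\delta_t-\hat\delta_t$ and $V_t=\tilde\lambda_t-\hat\delta_t$, so that $\Pi U_0=u_0$ and $\Pi V_0=v_0$. The process $R_t$ is square integrable because $0\le R_t\le\delta_t$. By (1) and (5),
$$(1-A)U^*+AV^*=(1-A-B)\,\delta^*=(1-A-B)(1+z)\,R^*.$$
Evaluate this at $z=-x$, where $|A|\le A(1)$ and $|1-A-B|\le1+x$. If $e$ denotes the expression in braces in (6), then (7) yields
$$\tau-\frac ey\le(1+x)(1-x)\frac{\mathrm{sd}(R_0)}y=y\,\mathrm{sd}(R_0).$$
We may assume $\tau>0$. Since $\tau\le\|u_0\|=\|\Pi R_0\|\le\mathrm{sd}(R_0)$, we can take $y=\tau/(2\,\mathrm{sd}(R_0))$. This proves (6).

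For sharpness, let $\{u_t\}$ be bounded and i.i.d. with mean $0$ and variance $1$, and let it generate the filtration. For $\rho,b\in(0,1)$, put
$$R_t=c'+(1+\rho L)^{-1}(1-bL)^{-1}u_t,$$
with $c'$ so large that $R_t>0$. The admissible forecast $\hat\delta_t=(1-b)E\delta_t+b\delta_{t-1}$ has error $(1+L)(1+\rho L)^{-1}u_t$. Hence
$$e_\delta^2=\frac{1-\rho}{1+\rho},\qquad \mathrm{Var}(R_t)=\frac{1-\rho b}{(1+\rho b)(1-\rho^2)(1-b^2)}.$$
As $\rho\uparrow1$, the product tends to $1/\{4(1+b)^2\}$. This tends to $1/16$ as $b\uparrow1$. ∎

### 8.5 Proof of Theorem 5

Let $\psi(z)=\sum\psi_jz^j$. In $\delta_t-\hat\delta_t$, the Wold innovations of $\{R_t\}$ have the coefficients of $G(z)=(1+z)(1-B(z))\psi(z)$. So the mean squared error is at least $\varsigma^2(1+G_1^2+G_2^2)$, where
$$G_1=1-b_1+\phi_1,\qquad G_2=\phi_2+\phi_1G_1-b_1-b_2.$$
Write $x=G_1$. Since $b_1<1$, we have $x\ge\phi_1\ge0$. Also
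$$(1+\phi_1)x-G_2=1+\phi_1-\phi_2+b_2\ge1,$$
and therefore $-G_2\ge1-x-x^2$. If the last expression is negative, then $x>0.6$ and $x^2>5/16$. Otherwise,
$$G_1^2+G_2^2\ge x^2+(1-x-x^2)^2=\tfrac5{16}+\big(x-\tfrac12\big)^2\big(x^2+3x+\tfrac{11}4\big)\ge\tfrac5{16}.$$

For sharpness, let $R_t=c'+\psi(L)u_t$, with $u_t$ as in Section 8.4, $c'$ large, and
$$\psi(z)=\frac{1+z/2-z^2/4}{1-\rho z^2},\qquad0<\rho<1.$$
The zeros $1\pm\sqrt5$ lie outside the closed unit disc, so this is the Wold representation. Here $\phi_1=\frac12$ and $\phi_2=\rho-\frac12<\phi_1$.

Take $\hat\delta_t=(1-b)E\delta_t+b\delta_{t-1}$ and let $b\uparrow1$. The mean squared error tends to the sum of the squared coefficients of $(1-z^2)\psi(z)$. The squared coefficients of $(1-z^2)/(1-\rho z^2)-1$ sum to $(1-\rho)/(1+\rho)$. So, as $\rho\uparrow1$, the error tends to $1+\frac14+\frac1{16}=\frac{21}{16}$. ∎

### 8.6 Proof of Theorem 6

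The limit of $c_j$ is the spectral mass at frequency zero, so all $c_j\ge0$. The autocovariances of $\{\delta_t\}$ are $\Gamma_0=2c_0+2c_1$ and $\Gamma_j=c_{j-1}+2c_j+c_{j+1}$ for $j\ge1$. Thus $\varrho=\Gamma_1/\Gamma_0\in[\frac12,1)$, and
$$0\le\Gamma_j\le2c_1+2c_2=2\Gamma_1-\Gamma_0\qquad(j\ge2).$$

Normalize $\Gamma_0=1$, and write $\gamma=\gamma_1$ and $d=1-\varrho$. The forecast is an affine function of $Y_t=\sum_{j\ge0}\gamma^j\delta_{t-1-j}$. The covariance $S=\mathrm{Cov}(\delta_t,Y_t)$ satisfies
$$0\le S\le\varrho+\frac{\gamma(2\varrho-1)}{1-\gamma}=\frac{\varrho-\gamma d}{1-\gamma}.$$
From $Y_{t+1}=\delta_t+\gamma Y_t$ we get $\mathrm{Var}(Y_t)=(1+2\gamma S)/(1-\gamma^2)$. Since $S^2/(1+2\gamma S)$ increases in $S\ge0$, the variance explained by $Y_t$ is
$$\frac{S^2(1-\gamma^2)}{1+2\gamma S}\le\frac{(\varrho-\gamma d)^2}{1-2\gamma d}=\varrho^2-\frac{\gamma d^2(2\varrho-\gamma)}{1-2\gamma d}.$$
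For $0<\gamma<1$ this is less than $\varrho^2$. For $\gamma=0$, the error $1-\varrho^2$ is attained exactly at $\hat\delta_t=(1-\varrho)E\delta_t+\varrho\,\delta_{t-1}$, which is admissible. ∎

### 8.7 Proof of Theorem 7

Let $H$ and $-H'$ be the maximum and minimum of a standard Brownian motion on $[0,1]$. Put $R=(H+H')/2$ and $C=(H-H')/2$. Then
$$C^2=\tfrac12(H^2+H'^2)-R^2,\qquad C^2R=\tfrac16(H^3+H'^3)-\tfrac13R^3.$$
The variables $H$ and $H'$ are half-normal. The range moments (Feller 1951, Parkinson 1980) are $ER=\sqrt{2/\pi}$, $ER^2=\log2$ and $ER^3=\frac{\pi^2}{12}\sqrt{2/\pi}$. Hence
$$\mathrm{Cov}(C^2,R)=\sqrt{2/\pi}\,\Big(\log2-\frac13-\frac{\pi^2}{36}\Big)>0.$$

Let $y$ be the closing log price of day $t-1$, so that $\lambda_t=(C_t-y)+(y-C_{t-1})$. The first term is centered and independent of the past. By time reversal, $(|y-C_{t-1}|,R_{t-1})$ has the law of $(|C|,R)$, and this pair is independent of $R_{t-2}$. Thus $\mathrm{Cov}(\lambda_t^2,\delta_{t-1})=\mathrm{Cov}(C^2,R)$.

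Let $\mu$ maximize $\mathcal L$ among positive constants. All positive moments of $|\lambda_t|$ and $\delta_t$ are finite, so we may differentiate under the expectation. The first-order condition for $\mu$ gives
$$\frac{d}{d\beta}\mathcal L(\mu+\beta\delta_{t-1})\Big|_{\beta=0+}=\frac{\mathrm{Cov}(C^2,R)}{\mu^3}+\frac{\mathrm{Var}(R)}{\mu^2}>0.$$
So some admissible $h_t^\circ=\mu+\beta\delta_{t-1}$ is strictly better than every constant. It belongs to the model of every order, so every maximizer satisfies $\mathcal L(h)\ge\mathcal L(h^\circ)$.

If no constant $c(k)$ existed, a sequence of maximizers would converge in probability to $h_0=(1+k/3)^{-1/2}$, and a subsequence almost surely. The integrand of $\mathcal L$ is at most $(k+1)\log\{(k+1)/\delta_t\}$. This bound is integrable, because $2\delta_t$ dominates the absolute daily return. Fatou's lemma would then give $\mathcal L(h_0)\ge\mathcal L(h^\circ)$, a contradiction. ∎

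### 8.8 Proof of Corollary 1

For $k<k'$, a $\Gamma(k,1)$ variable is the product of a $\Gamma(k',1)$ variable and an independent $\mathrm{Beta}(k,k'-k)$ variable $V$. Hence $F_k(s,a)=E\,F_{k'}(s,a/V)\le m_{k'}(s)$. Direct integration gives
$$F_1(s,a)=\Gamma(1-s)a^se^{-a},\qquad F_2(s,a)=\Gamma(1-s)a^se^{-a}(a+1-s).$$
These are maximized at $a=s$ and $a=s+\sqrt s$, respectively. Finally,
$$\log m_2(\tfrac14)=\log\Gamma(\tfrac34)+\log\tfrac32+\tfrac14\log\tfrac34-\tfrac34=-0.21317\ldots$$
Apply Theorem 1(ii) with $s=1/4$. ∎

### 8.9 Proof of Corollary 2

Under the model, $e_\delta=e_\lambda=0$. The innovations $u_t=h_t(\eta_t-k)$ and $v_t=kh_t(|\epsilon_t|/\kappa-1)$ are orthogonal. So $\tau\ge(1-A(1))\|u_t\|>0$, which contradicts (6). ∎

### 8.10 Proof of Corollary 3

We have $R_t=\sigma_tR_t'$, with i.i.d. Brownian half-ranges $R_t'$. For $j\ge1$, the autocovariance $c_j$ is a fixed positive multiple of $(1-2\nu)^j$, and $c_0>c_1$. By Theorem 6, $h_t$ is a function of $\delta_{t-1}$.

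The event $\sigma_{t-2}=\sigma_{t-1}=\sigma_t$ has probability at least $1/4$. Given this event, $(\sigma_t,\delta_{t-1})$ has the law of $(\sigma,\sigma Z)$. Here $\sigma$ is uniform on $\{1,2\}$, and $Z=R_1'+R_2'$ is independent of $\sigma$ with a positive density on $(0,\infty)$. So the mean squared error is at least $\frac14E\,\mathrm{Var}(\sigma^2|\sigma Z)>0$.

For GARCH, average the past squared closing returns with weights $\omega_j=\theta(1-\theta)^{j-1}$, $j\ge1$. Each squared return is the day's $\sigma^2$ plus white noise of bounded variance, orthogonal to the chain. The noise contributes $O(\theta)$ to the error. By Jensen's inequality, the switches contribute at most $\sum_j9\nu j\omega_j=9\nu/\theta$. Take $\theta=\sqrt\nu$. This average is an $L^2$ limit of stationary GARCH(1,1) forecasts, which proves the claim. ∎

### 8.11 Lemmas

**Lemma 1.** *If $\{r_t\}$ is stationary and almost surely realizable, then $\delta_t=R_t+R_{t-1}$ for some nonnegative, stationary and adapted $\{R_t\}$.*

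*Proof.* Let $J_t$ be the set of values of $x_t$ among nonnegative solutions of $x_j+x_{j-1}=\delta_j$, $j\le t$. It is a nonempty closed subinterval of $[0,\delta_t]$. Its endpoints are a supremum and an infimum of alternating sums of radii up to time $t$, so they are stationary and adapted.

We have $J_t\subset\delta_t-J_{t-1}$. The lengths of these two intervals are ordered and have the same law, so they are equal almost surely. Thus $J_t=\delta_t-J_{t-1}$, and we take $R_t$ to be the midpoint of $J_t$. ∎

The next lemma is standard.

**Lemma 2.** *If real random variables $X$ and $X'$ have the same law and $E(X'-X)^-<\infty$, then $X'-X$ is integrable with mean zero.*

*Proof.* Clip both variables to $[-N,N]$. The difference of the clipped variables has mean zero. Its positive and negative parts increase to those of $X'-X$ as $N\to\infty$. Apply monotone convergence. ∎

**Lemma 3.** *For regular $f$, the supremum in (3) is finite and attained. The function $\log m$ is strictly convex on $(0,1)$ and has a unique minimizer $s^*$, with $m(s^*)<1$.*

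*Proof.* We have $F(s,e^v)=\int_0^\infty(e^u-1)^{-s}\,\tilde f(u+v)\,du$, where $\tilde f\le K$ is the density of $\log\eta$. This is a convolution of an integrable function with a bounded integrable one. It is therefore continuous in $v$ and vanishes at infinity, so the supremum is finite and attained.

Each $\log F(\cdot,a)$ is strictly convex by Hölder's inequality. Since the supremum is attained, $\log m$ is strictly convex too. As $s\uparrow1$, $m(s)\ge F(s,1)\to\infty$. As $s\downarrow0$, Fatou's lemma gives $\liminf m(s)\ge P(\eta>a)$ for every $a>0$, so $\liminf m(s)\ge1$. It remains to show that $m(s)<1$ for some $s$.

Let $Y=\eta/a-1$, whose density on $(0,1)$ is at most $K$. Choose $a_1>0$ so small that $p_1=P(\eta\le3a_1)$ satisfies $(1-p_1)/2-4\sqrt{Kp_1}\ge1/4$. For $a\ge a_1$,
$$F(s,a)\le P(\eta>a_1)+K\int_0^1(y^{-s}-1)\,dy=P(\eta>a_1)+\frac{Ks}{1-s},$$
which is less than one for small $s$.

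For $a\le a_1$, we have $P(Y\le2)\le p_1$. If $s\le1/4$, then $1-2^{-s}\ge s/2$, and $y^{-s}-1\le s\,y^{-1/4}\log(1/y)$ on $(0,1)$. Since $\int_0^1y^{-1/2}\log^2y\,dy=16$, the Cauchy–Schwarz inequality gives
$$F(s,a)\le1-(1-2^{-s})P(Y>2)+E(Y^{-s}-1;\ 0<Y<1)\le1-\frac{s(1-p_1)}2+4s\sqrt{Kp_1}\le1-\frac s4.$$
This completes the proof. ∎
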